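\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bZ}{\boldsymbol{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle_t}

\title{\bf A Corrected Stability Criterion, with a Counting Proof, for a
Markov-Modulated $(s,S)$ Inventory System with Repeated Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the $(s,S)$ inventory system of Cordeiro, Chen, Larrain-Hubach and
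Abramson, which has instantaneous replenishment, an unreliable server, a retrial
orbit, and positive exponential rates modulated by a finite irreducible Markov
environment. Their main theorem, a criterion for positive recurrence, is false as
stated. We prove that the system is positive recurrent if and only if the mean
arrival rate is less than the mean service capacity, which is given in closed
form. The proof counts arrivals, departures and idle periods, and needs no drift
theorem. It yields the original criterion when the failure and repair rates do not
depend on the environment. For every other choice of those rates, each direction
of the original criterion fails for some arrival and service rates.
\end{abstract}

\section{Introduction}

In an $(s,S)$ inventory system, stock is restored to the level $S$ whenever it
falls to the level $s$. If demands must pass through a server, those that are
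blocked may wait in an orbit and call again, as in the retrial models of Artalejo,
Krishnamoorthy and Lopez-Herrero \cite{akl} and Ushakumari \cite{usha}. The first
question about such a system is whether its orbit is stable.

When the rates follow a random environment, this question is usually answered by
matrix-analytic methods. Neuts \cite{neuts} gave the mean drift criterion for
level-independent quasi-birth-and-death processes. Retrials make the rates depend
on the level, and criteria for chains whose transition rows converge were obtained
by Klimenok and Dudin \cite{kd} and by Cordeiro, Kharoufeh and Oxley \cite{cko}.
Cordeiro and Kharoufeh \cite{ck} gave stability conditions for an unreliable
$M/M/1$ retrial queue in a random environment, without inventory.

Cordeiro, Chen, Larrain-Hubach and Abramson \cite{ccla} applied the criterion of
\cite{cko} to an inventory system $\Phi$ whose arrival, service, failure, repair
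and retrial rates form vectors $\bla,\bmu,\bxi,\bal,\bth$ indexed by the state of
the environment. Let $Q$ be the generator of the environment and $\bp$ its
stationary vector. Their main result \cite[Theorem~2]{ccla} asserts that $\Phi$ is
positive recurrent if and only if
\begin{equation}\label{eq:old}
  \bp\cdot[\bla\bxi+\bal(\bla+\bxi)]<\bp\cdot\bal(\bmu+\bxi).
\end{equation}
Here and below, juxtaposed vectors are multiplied entry by entry, and the dot is
the scalar product.

\emph{This assertion is false in general, so it cannot be proved as stated.} In
Section~\ref{ss:example} we exhibit a system that satisfies Eqn.~\eqref{eq:old}
although demands arrive at mean rate $10$ and the server never works faster than
rate $8$. We prove instead that, for all positive rates and every finite
irreducible environment, $\Phi$ is positive recurrent if and only if
\begin{equation}\label{eq:new}
  \bp\cdot\bla<\ba\cdot\bmu,\qquad\text{where }\;
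  \ba=\bp\,\Delta(\bal)\,[\Delta(\bal+\bxi)-Q]^{-1}
\end{equation}
and $\Delta(\boldsymbol v)$ is the diagonal matrix with diagonal $\boldsymbol v$.
If $\bal$ and $\bxi$ are constant vectors, the two conditions are equivalent. This
is the only case in which Eqn.~\eqref{eq:old} is the correct criterion for all
$\bla$ and $\bmu$.

The proof rests on two observations. First, the failures and repairs of the
server, together with the environment, form a finite Markov chain that ignores the
queue. Second, a system that is not positive recurrent is idle for a vanishing
fraction of time. There is no jump chain, limiting block matrix, induction on
$S-s$, or Lyapunov function, and equality in Eqn.~\eqref{eq:new} needs no separate
treatment.

The strategy of balancing input against output and showing that a large orbit
leaves little idle time comes from the regenerative analysis of retrial queues by
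Morozov \cite{mor} and Morozov and Phung-Duc \cite{mp}. The closest argument known
to us is the short proof of Morozov and Rogozin \cite{mr} for a multiclass system.
That retrials should leave the stability region unchanged is also familiar; see
He, Li and Zhao \cite{hlz}. Moreover, Eqn.~\eqref{eq:new} is what the mean drift
method gives when it is carried out correctly (Section~\ref{ss:error}). We have
not compared it with the conditions in \cite{ck}, and we claim no priority for the
formula itself. Our contribution is its elementary proof for this model and the
exact delimitation of Eqn.~\eqref{eq:old}.

Section~\ref{sec:avg} recalls two textbook facts about Markov chains, and
Section~\ref{sec:model} describes the system. Section~\ref{sec:stab} proves the
stability criterion. Lastly, Section~\ref{sec:compare} compares it with
Eqn.~\eqref{eq:old}.

\section{Time Averages of Markov Chains}\label{sec:avg}

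Let $Y$ be an irreducible, non-explosive continuous-time Markov chain (CTMC) on a
countable set, with generator $G=[g_{yy'}]$ and a fixed initial state. For a
bounded or non-negative function $f$ of the state, write
\[
  \av{f}=\frac1t\int_0^t\mathbb{E}f(Y(u))\,du .
\]
We use the following two facts.

\begin{description}
\item[Ergodic theorem] \cite[Theorems 3.5.3 and 3.8.1]{norris}.
If $Y$ is positive recurrent, as it is when the state space is finite, then there
is a probability vector $\pi$ with positive entries such that $\pi G=\bZ$, and
$\av{f}\to\pi(f)=\sum_y\pi_yf(y)$ as $t\to\infty$ for every bounded $f$. If $Y$ is
not positive recurrent, then $\av{\one_F}\to0$ for every finite set $F$.

\item[L\'evy's formula] \cite{bremaud}.
For $y\ne y'$, the expected number of jumps from $y$ to $y'$ during $[0,t]$ is
$g_{yy'}$ times the expected time spent in $y$ during $[0,t]$. Hence, if jumps of
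a given kind occur at rate $f(y)$ in state $y$, their expected number during
$[0,t]$ is $t\av{f}$.
\end{description}

\section{Model Description}\label{sec:model}

The model is that of \cite{ccla}. Fix integers $0\le s<S$. The environment $Z$ is
an irreducible CTMC on $\{1,\dots,m\}$ with generator $Q=[q_{zz'}]$ and stationary
probability vector $\bp$. All of the rates
$\lambda_z,\mu_z,\xi_z,\alpha_z,\theta_z$ are positive. The system is the CTMC
$\Phi=(R,I,X,Z)$, where $R\ge0$ is the orbit size, $I\in\{s+1,\dots,S\}$ is the
stock, and $X$ is the status of the server: idle ($\iota$), busy ($\beta$) or
failed ($\gamma$). We write $\one_\iota,\one_\beta,\one_\gamma$ for the indicators
of these three statuses. The system starts with $R=0$, $I=S$ and $X=\iota$.

Table~\ref{tab:rates} lists the transitions. A service completion also lowers $I$
by one, except that $I=s+1$ is replaced by $I=S$. The last column records the
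change in the number of demands present,
\[
  N=R+\one_\beta .
\]

\begin{table}[ht]\centering
\begin{tabular}{|l|l|c|c|}\hline
\textbf{Event} & \textbf{Transition} & \textbf{Rate} & \textbf{Change in $N$}\\\hline
Arrival, server idle & $(R,\iota)\to(R,\beta)$ & $\lambda_z$ & $+1$\\
Arrival, server busy or failed & $(R,X)\to(R+1,X)$ & $\lambda_z$ & $+1$\\
Service completion & $(R,\beta)\to(R,\iota)$ & $\mu_z$ & $-1$\\
Successful retrial & $(R,\iota)\to(R-1,\beta)$ & $R\theta_z$ & $0$\\
Failure, server idle & $(R,\iota)\to(R,\gamma)$ & $\xi_z$ & $0$\\
Failure, server busy & $(R,\beta)\to(R+1,\gamma)$ & $\xi_z$ & $0$\\
Repair & $(R,\gamma)\to(R,\iota)$ & $\alpha_z$ & $0$\\
Change of environment & $z\to z'\neq z$ & $q_{zz'}$ & $0$\\\hline
\end{tabular}
\caption{Transitions of $\Phi$ when $Z=z$.}\label{tab:rates}
\end{table}

The chain is irreducible. Indeed, repairs, retrials and services lead from any
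state to one with $(R,X)=(0,\iota)$. From there, services of new arrivals and
changes of environment produce any $(I,Z)$, after which arrivals, a failure and a
repair suffice to produce any $(R,X)$. The chain is also non-explosive, because
the events other than successful retrials have bounded total rate, and one of them
occurs between any two successful retrials.

\begin{lemma}\label{lem:avail}
The vector $\ba$ in Eqn.~\eqref{eq:new} is well defined and has positive entries.
Whether or not $\Phi$ is positive recurrent, as $t\to\infty$,
\[
  \av{\lambda_Z}\to\bp\cdot\bla
  \qquad\text{and}\qquad
  \av{\mu_Z(\one_\iota+\one_\beta)}\to\ba\cdot\bmu .
\]
\end{lemma}

\begin{proof}
Call the server \emph{up} if it is idle or busy. It fails at rate $\xi_z$ in both
cases, and it is repaired at rate $\alpha_z$. The pair (up or failed, $Z$) is
therefore itself a finite irreducible CTMC. Let $a_z>0$ and $b_z>0$ be its
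stationary probabilities of (up, $z$) and (failed, $z$). Then $\ba+\bb=\bp$, and
the balance equations of the up states read $\ba Q-\ba\bxi+\bb\bal=\bZ$, that is,
\begin{equation}\label{eq:a}
  \ba\,[\Delta(\bal+\bxi)-Q]=\bp\,\Delta(\bal).
\end{equation}
The matrix in brackets is strictly diagonally dominant, hence invertible, so $\ba$
is the vector in Eqn.~\eqref{eq:new}. Both limits follow from the ergodic theorem
for this finite chain.
\end{proof}

\section{System Stability}\label{sec:stab}

By Lemma~\ref{lem:avail}, $\ba\cdot\bmu$ is the rate at which the server would
complete demands if it were never idle. This capacity decides stability.

\begin{thm}\label{thm:main}
For all positive rates, every finite irreducible environment and all $0\le s<S$,
the process $\Phi$ is positive recurrent if and only if
$\bp\cdot\bla<\ba\cdot\bmu$.
\end{thm}

\begin{proof}
The count $N$ rises by one at rate $\lambda_Z$, falls by one at rate
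$\mu_Z\one_\beta$, and changes in no other way. By Lemma~\ref{lem:avail}, as
$t\to\infty$,
\begin{equation}\label{eq:balance}
  \av{\lambda_Z-\mu_Z\one_\beta}
  =\bp\cdot\bla-\ba\cdot\bmu+\av{\mu_Z\one_\iota}+o(1).
\end{equation}

Suppose that $\Phi$ is positive recurrent, with stationary distribution $\pi$.
Summing the balance equations over the finite set $\{N\le n\}$ gives
$\pi(\lambda_Z\one_{\{N=n\}})=\pi(\mu_Z\one_\beta\one_{\{N=n+1\}})$. Summing over
$n\ge0$ then gives $\pi(\lambda_Z)=\pi(\mu_Z\one_\beta)$, since $N\ge1$ when the
server is busy. The left side of Eqn.~\eqref{eq:balance} thus tends to $0$, and
\begin{equation}\label{eq:idle}
  \ba\cdot\bmu-\bp\cdot\bla=\pi(\mu_Z\one_\iota)>0 .
\end{equation}

Suppose now that $\Phi$ is not positive recurrent. Every successful retrial ends
an idle period, and every idle period but the first begins with a service
completion or a repair. With $\theta_*=\min_z\theta_z$ and
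$C=\max_z\max(\mu_z,\alpha_z)$, L\'evy's formula gives
\[
  \theta_*\av{R\one_\iota}\le\av{R\theta_Z\one_\iota}
  \le\frac1t+\av{\mu_Z\one_\beta+\alpha_Z\one_\gamma}\le\frac1t+C .
\]
For every $r\ge1$ we have $\one_\iota\le\one_{\{R<r\}}+R\one_\iota/r$, and the set
$\{R<r\}$ is finite. The ergodic theorem therefore gives
$\limsup_{t\to\infty}\av{\one_\iota}\le C/(r\theta_*)$ for every $r$, so
$\av{\mu_Z\one_\iota}\to0$. By L\'evy's formula, the left side of
Eqn.~\eqref{eq:balance} equals $\mathbb{E}N(t)/t$, which is non-negative. Letting
$t\to\infty$ yields $\bp\cdot\bla\ge\ba\cdot\bmu$.
\end{proof}

The theorem and Eqn.~\eqref{eq:idle} may be restated in terms of a traffic
intensity.

\begin{cor}\label{cor:rho}
Under the assumptions of Theorem~\ref{thm:main}, let
\[
  \rho=\frac{\bp\cdot\bla}{\ba\cdot\bmu},
\]
which does not depend on $\bth$, $s$ or $S$. Then $\Phi$ is positive recurrent if
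and only if $\rho<1$. In that case $1-\rho=\pi(\mu_Z\one_\iota)/(\ba\cdot\bmu)$ is
the fraction of the capacity that goes unused.
\end{cor}

\section{Comparison with the Earlier Criterion}\label{sec:compare}

\subsection{Range of Validity}

After $\bp\cdot\bal\bxi$ is cancelled from both sides, Eqn.~\eqref{eq:old} reads
$D_0<0$, whereas Eqn.~\eqref{eq:new} reads $D<0$, where
\[
  D_0=\bp\cdot[\bla(\bal+\bxi)-\bal\bmu],\qquad D=\bp\cdot\bla-\ba\cdot\bmu .
\]

\begin{thm}\label{thm:range}
Fix an irreducible $Q$, thresholds $0\le s<S$, and positive vectors
$\bal,\bxi,\bth$.
\begin{enumerate}
\item[(a)] If $\bal$ and $\bxi$ are both constant, then for all positive $\bla$
and $\bmu$, the process $\Phi$ is positive recurrent if and only if
Eqn.~\eqref{eq:old} holds.
\item[(b)] Otherwise, there are positive $\bla,\bmu$ for which
Eqn.~\eqref{eq:old} holds and $\Phi$ is not positive recurrent. There are also
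positive $\bla,\bmu$ for which Eqn.~\eqref{eq:old} fails and $\Phi$ is positive
recurrent.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $\alpha_z=\alpha$ and $\xi_z=\xi$ for all $z$. Since $\bp Q=\bZ$, the
solution of Eqn.~\eqref{eq:a} is $\ba=\frac{\alpha}{\alpha+\xi}\bp$. Hence
$D_0=(\alpha+\xi)D$, and Theorem~\ref{thm:main} applies.

(b) Regard $D$ and $D_0$ as linear forms in $(\bla,\bmu)\in\mathbb{R}^{2m}$, and
note that $D\neq0$. Suppose that $D_0=cD$ for a scalar $c$. Comparing coefficients
gives $\alpha_z+\xi_z=c$ and $p_z\alpha_z=ca_z$ for all $z$, so
Eqn.~\eqref{eq:a} reduces to $\ba Q=\bZ$. Then $\ba$ is a multiple of $\bp$, which
makes $\bal$, and hence $\bxi$, constant. This is excluded, so the two forms are
linearly independent.

Summing the entries of Eqn.~\eqref{eq:a} gives
$\ba\cdot(\bal+\bxi)=\bp\cdot\bal$. Both forms therefore vanish at the positive
point given by $\lambda_z=a_z/p_z$ and $\mu_z=1$. By independence, every
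neighborhood of this point contains points with $D_0<0<D$ and points with
$D<0<D_0$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{Two Counterexamples}\label{ss:example}

Take any $s$, $S$ and $\bth$, and let
\[
  Q=\begin{bmatrix}-1&1\\1&-1\end{bmatrix},\qquad
  \bal=\bxi=(1,9),\qquad \bmu=(8,8).
\]
Then $\bp=(\frac12,\frac12)$ and $\ba=(\frac14,\frac14)$, so the capacity is
$\ba\cdot\bmu=4$. Table~\ref{tab:ex} shows two choices of $\bla$.

\begin{table}[ht]\centering
\begin{tabular}{c|ccc|ccc}\hline
& \multicolumn{3}{c|}{\textbf{Eqn.~\eqref{eq:old}}}
& \multicolumn{3}{c}{\textbf{Theorem~\ref{thm:main}}}\\
$\bla$ & Left side & Right side & Holds & $\bp\cdot\bla$ & $\rho$ & Positive recurrent\\\hline
$(19,1)$ & $69$ & $81$ & yes & $10$ & $5/2$ & no\\
$(1,5)$  & $87$ & $81$ & no  & $3$  & $3/4$ & yes\\\hline
\end{tabular}
\caption{Failure of each direction of the earlier criterion.}\label{tab:ex}
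\end{table}

The first row can be checked without Theorem~\ref{thm:main}. In the long run, $10$
demands arrive per unit of time and at most $8$ are completed, so the orbit grows
without bound.

\subsection{The Source of the Discrepancy}\label{ss:error}

The error lies in \cite[Proposition~1]{ccla}. Put $q_z=-q_{zz}$, and for row
vectors $\boldsymbol u,\boldsymbol v$ consider the vector whose idle, busy and
failed parts, at every stock level, are
\[
  \boldsymbol u\bmu+\boldsymbol v\bal,\qquad
  \boldsymbol u(\bq+\bla+\bmu+\bxi),\qquad
  \boldsymbol v(\bq+\bla+\bal).
\]
Substitution shows that it is invariant for the limiting jump matrix of
\cite{ccla} exactly when
\[
  \boldsymbol uQ-\boldsymbol u\bxi+\boldsymbol v\bal=\bZ
  \qquad\text{and}\qquad
  \boldsymbol vQ+\boldsymbol u\bxi-\boldsymbol v\bal=\bZ .
\]
The vector proposed in \cite{ccla} corresponds, up to normalization, to
$\boldsymbol u=\bp\bal$ and $\boldsymbol v=\bp\bxi$. The two equations then become
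$(\bp\bal)Q=\bZ$ and $(\bp\bxi)Q=\bZ$. These do not follow from $\bp Q=\bZ$, and
they hold only if $\bal$ and $\bxi$ are constant. The correct choice is
$\boldsymbol u=\ba$ and $\boldsymbol v=\bp-\ba$, for which the limiting mean drift
is a positive multiple of $D$.

\section{Conclusion}

For positive rates and a finite irreducible environment, the system of \cite{ccla}
is stable exactly when demands arrive more slowly than a server that is never idle
could complete them. This capacity is found from one $m\times m$ linear system.
The criterion of \cite{ccla} is recovered when failures and repairs are not
modulated, and it should otherwise be replaced by Eqn.~\eqref{eq:new}. In
particular, the three numerical systems of \cite{ccla} have modulated failure and
repair rates, so their traffic intensities should be recomputed from
Corollary~\ref{cor:rho}.

Our proof uses instantaneous replenishment and the equality of the failure rates
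of idle and busy servers. If either assumption is dropped, the ability to serve
depends on the queue, and Lemma~\ref{lem:avail} would need a substitute.

\end{document}
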